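# One Fast Server or Many Slow Ones? Facility Capacity with Highly Variable Service and Constraints on Waiting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a facility is modeled either as $N$ unit-rate servers or as one server of rate $N$. We compare the two models under Poisson arrivals of rate $\lambda$ and first come–first serve (FCFS) service.

Suppose first that the service-time tail is regularly varying with index $-\kappa$, where $1<\kappa<2$, so that the variance is infinite. We find the heavy-traffic limits of the steady-state M/G/$N$ waiting time over the whole range in which the number of spare servers is $o(\sqrt\lambda)$. There are three regimes, according to whether this number vanishes, has a finite positive limit, or diverges. For Pareto-type tails, a fixed constraint on the probability of a long wait then requires safety capacity of order $\lambda^{(2-\kappa)/(3-\kappa)}$ with many servers, against $\lambda^{2-\kappa}$ with one. We identify both constants.

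For finite variance, we show that the multiple-server wait is the smaller one in increasing convex order, at every load, if $N=2$ or the service time has a decreasing failure rate. This establishes Kingman's bound on the mean wait in those two cases.

*Key words:* facility location; safety capacity; multiple-server queue; heavy tails; heavy traffic; service level

## 1. Introduction

A planner who locates congested facilities must know how much capacity each one needs beyond its average load. This safety capacity determines how much is gained by pooling demand, and hence how many facilities should be opened.

Baron, Berman, and Krass (2008) reduce their stochastic capacity and facility location problem to a deterministic location problem and a capacity problem for the busiest facility. They consider both multiple servers and a single adjustable server, and they expect the two to behave alike at high utilization. Their capacity formulas require a moment generating function. This leaves two questions. Are the two models interchangeable? How much capacity is needed when service times are too variable for these formulas to apply?

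With finite variance and a fixed number of servers, the two models have the same heavy-traffic limit (Köllerström 1974). With infinite variance, Boxma and Cohen (1999) found the single-server limit. Foss and Korshunov (2012) showed that the far tail of the wait in a fixed multiple-server system depends on the number of spare servers. Goldberg and Li (2017) obtained tightness and large-deviation bounds for heavy-tailed service in the regime of Halfin and Whitt (1981), where the safety capacity is of order $\sqrt\lambda$.

In that regime waits tend to zero, so a fixed waiting-time limit calls for fewer servers. For exponential service the relevant regime has a bounded number of spare servers (Atar 2012). We know of no steady-state limit theorem for infinite-variance service between the fixed-$N$ and Halfin–Whitt regimes.

Theorem 1 covers this entire range for regularly varying tails with $1<\kappa<2$. When the number of spare servers diverges within this range, the multiple-server wait is of smaller order than the single-server wait, even though utilization tends to one. Theorem 2 gives the resulting safety capacity in both models.

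The limit processes come from the study of network traffic (Mikosch et al. 2002, Gaigalas and Kaj 2003). Fluid buffers with fractional Brownian input, or input converging to it, were studied by Norros (1994) and Dębicki and Mandjes (2004). Our capacity exponent is the one that Norros's formula suggests. The new step is to prove that the FCFS queue itself has these limits. We do so by showing that the upper bound of Gamarnik and Goldberg (2013) is asymptotically attained.

For finite variance, an old question is whether single-server bounds on the mean wait remain valid for $N$ servers; Li and Goldberg (2017) give its history. The single server is known to have the larger mean wait for exponential service (Brumelle 1973), and for M/G/2 queues under aging assumptions on service (Seshadri 1996). Hong (2025) reports Kingman's bound for M/G/$N$ as a conjecture and proves a bound involving the maximal mean residual service time. Theorem 3 proves the conjecture, in a stronger form, for every M/G/2 queue and for all $N$ when the failure rate is decreasing. We do not settle the general case.

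Section 2 defines the models. Section 3 presents the limit theorem, §4 determines the safety capacity, and §5 gives the comparison at every load. Section 6 concludes. The theorems are proved in the appendices.

## 2. Capacity Models

Customers reach a facility according to a Poisson process of rate $\lambda$ and are served FCFS with unlimited waiting room. Service requirements are i.i.d. copies of $S>0$, independent of arrivals, with $E(S)=1$, distribution $F$, and tail $\bar F$. Let $S_e$ have density $\bar F$, and define

$$G(t)=E\min(S_e,t).$$

Let $W=W(\lambda,N)$ and $Q$ be the steady-state waiting time and number waiting with $N$ unit-rate servers. We write $\rho=\lambda/N<1$ and call $\delta=N-\lambda$ the number of *spare servers*. Let $W^1(\lambda,\mu)$ be the steady-state wait with one server of rate $\mu$.

For $d>0$ and $\alpha\in(0,1)$, the required capacities are

$$N(\lambda)=\min\{N>\lambda: P(W(\lambda,N)>d)\le\alpha\},$$
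$$\mu(\lambda)=\inf\{\mu>\lambda: P(W^1(\lambda,\mu)>d)\le\alpha\}.$$

Sections 3 and 4 use the following condition.

**Assumption 1.** *$\bar F$ is regularly varying with index $-\kappa$, where $1<\kappa<2$.*

Put $\omega=(\kappa-1)(2-\kappa)$ and $H=(3-\kappa)/2\in(1/2,1)$. Karamata's theorem and Potter's bounds (Bingham et al. 1987) give

$$G(t)\sim \frac{t^2\bar F(t)}{\omega}\sim\frac{tP(S_e>t)}{2-\kappa},\qquad G(xt)\le 2x^HG(t)\quad(x\ge1,\ t\text{ large}).\tag{1}$$

The ratio $G(t)/t$ decreases continuously and strictly from 1 to 0. For $0<y<1$, let $\ell(y)$ solve $G(\ell)/\ell=y$. Then $\ell$ is regularly varying at zero with index $-1/(\kappa-1)$.

## 3. Waiting Times in Heavy Traffic

### 3.1. The Limit Laws

Let $\Xi_0$ have the Mittag-Leffler law

$$Ee^{-\theta\Xi_0}=\frac1{1+\Gamma(3-\kappa)\theta^{\kappa-1}}.$$

Its distribution function is continuous and strictly increasing on $[0,\infty)$ and vanishes at zero.

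For $0<\beta<\infty$, take a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $\beta^2\omega\kappa s^{-\kappa-1}du\,ds$. Let $\widetilde\Pi$ be its compensated version, and set

$$J_\beta(t)=\frac1\beta\int\big|[u,u+s]\cap[0,t]\big|\;\widetilde\Pi(du,ds).$$

This process has stationary increments and variance $t^{2H}/H$. Since $2H>1$, it has a continuous version. Let $J_\infty$ be fractional Brownian motion with the same variance. Define

$$\Xi_\beta=\sup_{t\ge0}\,(J_\beta(t)-t),\qquad 0<\beta\le\infty.$$

The single-server model has just one limit (Boxma and Cohen 1999). If $\delta/\lambda\to0$, then

$$\frac{\lambda W^1(\lambda,\lambda+\delta)}{\ell(\delta/\lambda)}\Rightarrow\Xi_0.\tag{2}$$

Indeed, the workload has transform $[1+(\lambda/\delta)(1-Ee^{-\theta S_e})]^{-1}$, and $1-Ee^{-\theta S_e/t}\sim\Gamma(3-\kappa)\theta^{\kappa-1}G(t)/t$.

### 3.2. The Multiple-Server Case

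**Theorem 1.** *Suppose Assumption 1 holds. Consider any sequence of M/G/$N$ queues with $\delta/\sqrt\lambda\to0$ and $\delta\to\beta\in[0,\infty]$. Let*

$$b=\begin{cases}\ell(\delta/\lambda),&\beta=0,\\ \delta\,\ell(\delta^2/\lambda),&\beta>0.\end{cases}$$

*Then $\Xi_\beta$ is finite almost surely, and*

$$Q/b\Rightarrow\Xi_\beta,\qquad \lambda W/b\Rightarrow\Xi_\beta.$$

Utilization tends to one in all three regimes, so it does not decide whether the models agree. By (2), they have the same limit when $\beta=0$ and the same order of scaling when $0<\beta<\infty$. When $\beta=\infty$, Potter's bounds give $\delta\ell(\delta^2/\lambda)/\ell(\delta/\lambda)\to0$, and the single-server model overstates waits by an unbounded factor. Intuitively, one long job blocks the fast server completely but occupies only one of the $\delta$ spare servers.

The condition $\delta/\sqrt\lambda\to0$ cannot be dropped. Let $I$ be the number of idle servers, and let $K$ be the number present in an infinite-server queue with the same customers. Then $EI=\delta$, $I\le(N-K)^+$, and $K$ is Poisson with mean $\lambda$. The Cauchy–Schwarz inequality gives

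$$P(W=0)\ge\frac{\delta^2}{\delta^2+\lambda}.$$

In contrast, $\Xi_\infty>0$ almost surely, by the law of the iterated logarithm for fractional Brownian motion at zero.

The proof bounds the queue from above in distribution and from below in mean, and shows that the bounds match. The limit in (2) has infinite mean, and steady-state means cannot be assumed finite here either. The matching is therefore done over a finite horizon and then transferred to steady state.

## 4. Determining the Safety Capacity

Let $q_\beta=\inf\{x:P(\Xi_\beta>x)\le\alpha\}$. The constants $q_0$ and $q_\infty$ are positive and depend only on $\kappa$ and $\alpha$.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $d$ and $\alpha$. Let $\tau_\lambda$ solve $\tau_\lambda G(\tau_\lambda)=\lambda(d/q_\infty)^2$. As $\lambda\to\infty$,*

$$N(\lambda)-\lambda\sim\frac{q_\infty}{d}\,G(\tau_\lambda),\qquad \mu(\lambda)-\lambda\sim\frac{q_0}{d}\,G\!\left(\frac{\lambda d}{q_0}\right).$$

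*In particular, if $\bar F(t)\sim ct^{-\kappa}$, then*

$$N(\lambda)-\lambda\sim\left[\frac c\omega\Big(\frac{q_\infty}d\Big)^{\kappa-1}\lambda^{2-\kappa}\right]^{1/(3-\kappa)},\qquad \mu(\lambda)-\lambda\sim\frac c\omega\Big(\frac{q_0}d\Big)^{\kappa-1}\lambda^{2-\kappa}.$$

For example, when $\kappa=3/2$ the safety capacities are of order $\lambda^{1/3}$ and $\lambda^{1/2}$. The multiple-server exponent is always below $1/2$, while the single-server exponent approaches 1 as $\kappa\downarrow1$.

The difference carries over to the location decision. In an equitable configuration, each of $M$ facilities receives the share $\Lambda/M$ of the total demand rate $\Lambda$. The two safety capacities are regularly varying in $\lambda$, with indices $(2-\kappa)/(3-\kappa)$ and $2-\kappa$. This gives the following.

**Corollary 1.** *Suppose Assumption 1 holds, fix $M$, $d$, and $\alpha$, and let $\Lambda\to\infty$. Divide the total safety capacity of $M$ equally loaded facilities by that of one pooled facility. The ratio tends to $M^{1/(3-\kappa)}$ in the multiple-server model and to $M^{\kappa-1}$ in the single-server model.*

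Since $1/(3-\kappa)>\kappa-1$, the single-server model overstates the safety capacity but understates the proportion of it that pooling saves.

## 5. Comparison at Every Load

We now drop Assumption 1. We say that $S$ has a *decreasing failure rate* if $\bar F$ is log-convex on $(0,\infty)$. Examples are mixtures of exponential laws, Pareto laws of the second kind, and gamma and Weibull laws with shape at most one.

**Theorem 3.** *Let $E(S^2)<\infty$ and $\lambda<N$. Suppose that either $N=2$ or $S$ has a decreasing failure rate. Then*

$$E\big(W(\lambda,N)-d\big)^+\le E\big(W^1(\lambda,N)-d\big)^+\quad\text{for all }d\ge0.$$

*In particular,*

$$EW\le\frac{\lambda E(S^2)}{2N(N-\lambda)},\qquad EQ\le\frac{\rho^2E(S^2)}{2(1-\rho)}.$$

The last expression is smaller than Kingman's bound $(1+\rho^2\operatorname{Var}S)/(2(1-\rho))$.

Baron et al. (2008, §6) also consider a limit on the mean wait as the service level. Suppose service has finite variance and a decreasing failure rate. Theorem 3 shows that whenever one server of rate $\mu$ meets such a limit, so do $\lceil\mu\rceil$ unit-rate servers.

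## 6. Summary

For regularly varying service with $1<\kappa<2$, high utilization does not make the two capacity models equivalent. The number of spare servers selects the heavy-traffic limit. A fixed constraint on the probability of a long wait places a large facility in the fractional Brownian regime, where the two models call for different powers of $\lambda$.

Two problems remain. The first is to extend Theorem 3 to $N\ge3$ with general service, and from convex penalties to tail probabilities. The second is to remove regular variation from Theorem 1.

## Appendix A. Proof of Theorem 1

In every case $b\to\infty$, and we may assume $N\le2\lambda$. The letter $C$ denotes constants that depend only on $F$.

By the distributional form of Little's law (Haji and Newell 1971), $Q$ is mixed Poisson with random mean $\lambda W$. Thus $Ee^{-\theta Q/b}=E\exp\{-\lambda W(1-e^{-\theta/b})\}$, and it suffices to prove $Q/b\Rightarrow\Xi_\beta$.

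Under FCFS, a customer starts service at the later of its arrival time and the $N$th largest completion time of the earlier customers. Hence adding customers, lengthening services, or removing servers can only delay starts. We call this *monotonicity*.

### A.1. Servers That Never Rest

Let $A(t)$ count the arrivals $t_1<t_2<\cdots$ in $(0,t]$. Let $R_1,R_2,\ldots$ be copies of $S_e$ and $S_1,S_2,\ldots$ copies of $S$, independent of each other and of $A$.

Consider $N$ servers that always have work. Server $i$ first becomes free at time $R_i$. The $n$th new service begins at time $\sigma_n$ and lasts $S_n$. Then $D(t)=\#\{n:\sigma_n\le t\}$ is a superposition of $N$ independent stationary renewal processes. Adding up the work done gives

$$Nt=\sum_{i\le N}\min(R_i,t)+\sum_n\min\big(S_n,(t-\sigma_n)^+\big).\tag{3}$$

Put $Z=A-D$. For any process $X$, write $X^*(t)=\sup_{0\le u\le t}X(u)$.

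**Lemma 1** (Gamarnik and Goldberg 2013, Theorem 3). *Start the M/G/$N$ queue with nobody waiting and with residual services at most $R_1,\ldots,R_N$. The number waiting at time $t$ is stochastically at most $Z^*(t)$. Also, $Q\le_{st}Z^*(\infty)$.*

*Proof.* Raise the residuals to $R_i$, and give a dummy customer to any server about to become idle. The service starts then have the law of $D$ and are independent of $A$. The number waiting therefore has the law of $\sup_{u\le t}(Z(t)-Z(u))$, which by time reversal is that of $Z^*(t)$. Monotonicity gives the first claim. For the second, start empty and let $t\to\infty$. ∎

### A.2. The Case $\beta=0$

Here $\lambda G(b)=\delta b$. Fix $x>0$ and a small $\varepsilon>0$.

*Lower bound.* The total workload is stochastically at least $NW^1(\lambda,N)$, because work is processed at rate at most $N$.

In steady state, the expected sum of $\min(\text{residual},b)$ over the customers in service is $\lambda G(b)=o(b)$. Their total residual work is therefore $o(b)$ in probability. The remaining work is a sum of $Q$ i.i.d. service times independent of $Q$. The law of large numbers and (2) give $\liminf P(Q>xb)\ge P(\Xi_0>x)$.

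*Upper bound.* The function $t\mapsto\sum_{i\le N}\min(R_i,t)$ is nondecreasing and concave and vanishes at zero. By (1), its mean at $t=b/\delta$ is at most $4\delta^{1-H}b=o(b)$. So, with probability tending to one,

$$\sum_{i\le N}\min(R_i,t)\le\varepsilon(b+\delta t)\quad\text{for all }t\ge0.\tag{4}$$

Let $k=\lceil xb\rceil$ and $A'(u)=A(t_k+u)-k$. The process $A'$ is Poisson and independent of the $S_n$. If $Z^*(\infty)\ge k$, then $D(t_k+u)\le A'(u)$ for some $u\ge0$. In that case (3) and (4) imply

$$(N-\varepsilon\delta)t_k-\varepsilon b\le\sup_{u\ge0}\Big\{\sum_{n\le A'(u)}S_n-(N-\varepsilon\delta)u\Big\}.$$

The left side, divided by $b$, tends in probability to $x-\varepsilon$. The right side has the law of the single-server workload with spare capacity $(1-\varepsilon)\delta$. By (2), after division by $b$ it converges in law to $(1-\varepsilon)^{-1/(\kappa-1)}\Xi_0$. Lemma 1 and $\varepsilon\downarrow0$ give $\limsup P(Q>xb)\le P(\Xi_0>x)$.

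### A.3. The Case $\beta>0$: Upper Bound

Put $\tau=\ell(\delta^2/\lambda)$. Then $\tau\to\infty$ and

$$b=\delta\tau,\qquad b^2=\lambda\tau G(\tau),\qquad G(\tau)=\delta b/\lambda.\tag{5}$$

Let $K(t)$ be the number present in a stationary infinite-server queue. Its initial customers have residuals $R_1,\ldots,R_{K(0)}$, where $K(0)$ is an independent Poisson variable with mean $\lambda$. Its later customers arrive at the times $t_n$ with services $S_n$. Set $L(t)=\int_0^t(K(u)-N)\,du$, so that

$$L(t)+Nt=\sum_{i\le K(0)}\min(R_i,t)+\sum_n\min\big(S_n,(t-t_n)^+\big).\tag{6}$$

Both $L$ and $Z$ have stationary increments and mean $-\delta t$.

**Lemma 2.** *Let $Y(t)$ be $L(t)+\delta t$ or $Z(t)+\delta t$. For $t\ge1$,*

$$E\sup_{u\le t}Y(u)^2\le C\lambda tG(t).$$

*Proof.* We first bound the variances. Since $\operatorname{Cov}(K(0),K(v))=\lambda P(S_e>v)$, we have $\operatorname{Var}L(t)=2\lambda\int_0^tG\le2\lambda tG(t)$.

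Let $U(s)=E\min\{n:S_1+\cdots+S_n>s\}$. A stationary renewal count on $(0,t]$ has variance $2\int_0^t(U(s)-s)\,ds-t$. For nonnegative steps $X$, Lorden's (1970) inequality bounds the corresponding expected passage time by $s/EX+E(X^2)/(EX)^2$. Apply it with $X=\min(S,s)$, which can only lengthen the passage. Here $EX=1-P(S_e>s)$, $sP(S_e>s)\le G(s)$, and $E(X^2)\le2G(s)$. Thus $U(s)-s\le CG(s)$ for $s\ge1$, and $\operatorname{Var}Z(t)\le C\lambda tG(t)$.

Next we show that $E\sup_{u\le1}Y(u)^2\le C\lambda$. For $L$ this follows from $\operatorname{Var}K(u)=\lambda$. For the Poisson part of $Z$ it follows from Doob's inequality.

For $D$, consider the $k$th renewal epochs of the $N$ servers. They are i.i.d., and each lies in $[0,1]$ with a probability $p_k$ that decays geometrically in $k$. Condition on how many lie there, and apply the Dvoretzky–Kiefer–Wolfowitz inequality. The supremum over $[0,1]$ of the absolute centered count then has $L^2$ norm at most $C\sqrt{Np_k}$. These bounds sum to at most $C\sqrt N$.

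Finally, let $t=2^k$. Each interval $[0,u]\subset[0,t]$ consists of part of a unit interval and at most one dyadic interval of each length $2^j$, $0\le j\le k$. At each length, bound the largest squared increment by the sum of the squared increments. This gives

$$\Big\|\sup_{u\le t}|Y(u)|\Big\|_2\le C\sqrt{\lambda t}\Big(1+\sum_{j=0}^k\sqrt{G(2^j)}\Big)\le C\sqrt{\lambda tG(t)},$$

because $G(2s)/G(s)\to2^{2-\kappa}>1$. For other $t$, round up to a power of two. ∎

**Lemma 3.** *The finite-dimensional distributions of both $L(\tau t)/b$ and $Z(\tau t)/b$ converge to those of $J_\beta(t)-t$.*

*Proof.* Measure arrival times $u$ and service times $s$ in units of $\tau$. The customers of the stationary infinite-server queue form a Poisson process with intensity $\delta^2du\,\eta(ds)$, where

$$\eta(s,\infty)=\tau^2\bar F(\tau s)/G(\tau)\to\omega s^{-\kappa}.$$

The variable $L(\tau t)/b+t$ is the compensated integral of $\delta^{-1}|[u,u+s]\cap[0,t]|$. If $f$ is a finite linear combination of these overlap lengths, the corresponding log characteristic function is

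$$\iint\delta^2\big(e^{if/\delta}-1-if/\delta\big)\,du\,\eta(ds).$$

The inner integral is bounded in modulus by $\frac12\int f^2du$, and hence by a constant times $\min(s,s^2)$. It converges locally uniformly in $s$, and its limit is $-\frac12\int f^2du$ when $\beta=\infty$. By Karamata's theorem, the finite measures $\min(s,s^2)\eta(ds)$ converge weakly, including their total masses. This proves the claim for $L$.

It remains to show that $E|L(t)-Z(t)|=o(b)$ when $t$ is a fixed multiple of $\tau$. Subtract (3) from (6). By (5), the initial customers contribute at most

$$E|K(0)-N|\,G(t)\le(\sqrt\lambda+\delta)\,O(\delta b/\lambda)=o(b)\tag{7}$$

in expected absolute value. Customer $n$ contributes

$$\xi_n=\int_0^t\mathbf 1\{S_n>v\}\,z_n(t-v)\,dv,\qquad z_n(u)=\mathbf 1\{t_n\le u\}-\mathbf 1\{\sigma_n\le u\}.$$

Both $(t_n)$ and $(\sigma_n)$ are nondecreasing, so $\sum_nz_n=Z$ and $\sum_n|z_n|=|Z|$.

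The function $z_n$ is determined by the arrivals, the initial residuals, and $S_1,\ldots,S_{n-1}$. Given these, $\xi_n$ has mean $\int_0^t\bar F(v)z_n(t-v)\,dv$ and second moment at most $2\int_0^tv\bar F(v)|z_n(t-v)|\,dv$. Orthogonality of martingale differences, Lemma 2, and (5) give

$$E\Big(\sum_n\xi_n-\int_0^t\bar F(v)Z(t-v)\,dv\Big)^2\le2G(t)\sup_{u\le t}E|Z(u)|=O(\delta b^2/\lambda)=o(b^2).$$

Finally, since $Z$ has stationary increments,

$$\frac1bE\Big|Z(t)-\int_0^t\bar F(v)Z(t-v)\,dv\Big|\le\int_0^\infty\bar F(v)\,\frac{E|Z(\min(v,t))|}{b}\,dv.$$

By Lemma 2 and (5), the fraction is uniformly bounded and tends to zero for each fixed $v$. Dominated convergence completes the proof. ∎

**Lemma 4.** *For each integer $T\ge1$, both $L^*(T\tau)/b$ and $Z^*(T\tau)/b$ converge in law to $\Xi_\beta(T)=\sup_{t\le T}(J_\beta(t)-t)$, and their means converge to its mean. Moreover, $\Xi_\beta$ is finite and $Z^*(\infty)/b\Rightarrow\Xi_\beta$.*

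*Proof.* Replace the supremum by the maximum over a grid of mesh $\varepsilon\tau$, where $1/\varepsilon$ is an integer. Apply Lemma 2 to each cell. After division by $b$, the error has $L^2$ norm at most

$$\varepsilon+\big(CT\,G(\varepsilon\tau)/G(\tau)\big)^{1/2}\longrightarrow\varepsilon+(CT\varepsilon^{2-\kappa})^{1/2}.$$

Lemma 3, continuity of $J_\beta$, and $\varepsilon\downarrow0$ give convergence in law. The variables are bounded in $L^2$, so their means converge too.

By Lemma 2, Chebyshev's inequality, and (1), for large $\tau$,

$$P\big(Z(t)>0\text{ for some }t\ge T\tau\big)\le C\sum_{k\ge0}\frac{G(2^kT\tau)}{2^kT\,G(\tau)}\le CT^{H-1}.$$

Thus $Z^*(\infty)/b$ is tight, and it differs from $Z^*(T\tau)/b$ with probability at most $CT^{H-1}$. Let $T\to\infty$. ∎

Lemmas 1 and 4 give $\limsup P(Q>xb)\le P(\Xi_\beta\ge x)$.

### A.4. The Case $\beta>0$: Lower Bound

Start an M/G/$N$ queue with the first $\min(K(0),N)$ initial customers of the infinite-server queue, and feed it the same later customers. Let $Q_0(u)$ be its number waiting and $B_0(u)\le N$ its number in service. For $u\le t$,

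$$Q_0(u)\le_{st}Z^*(t)\qquad\text{and}\qquad Q_0(u)\le_{st}Q.\tag{8}$$

The first inequality follows from Lemma 1. For the second, build the stationary $N$-server and infinite-server queues from the same customers. Every customer who arrived before time zero finishes no earlier in the $N$-server queue. The new system keeps only some of these customers, with their infinite-server completion times. So monotonicity applies.

Now take $t=T\tau$. Each customer has received at least as much service in the infinite-server queue as in the new system. Hence $\int_0^u(K-B_0)\ge0$ for every $u$. Since $B_0\le N$,

$$\int_0^t(K-B_0)\ \ge\ \sup_{u\le t}\int_u^t(K-N).\tag{9}$$

By time reversal of $K$, the right side has the law of $L^*(t)$.

Compute the mean of the left side customer by customer, as in Lemma 3. The omitted initial customers contribute $o(b)$, by (7). Each later customer's service time is independent of its arrival and start times. Therefore

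$$E\int_0^t(K-B_0)=\int_0^t\bar F(v)\,EQ_0(t-v)\,dv+o(b).$$

Since $\int_0^\infty\bar F=1$, inequality (9) and Lemma 4 provide a deterministic time $u\le t$ with

$$EQ_0(u)\ge EL^*(t)-o(b)=EZ^*(t)-o(b).$$

By the first inequality in (8), we can couple these variables so that $Q_0(u)\le Z^*(t)$. Their difference is then nonnegative with mean $o(b)$. Consequently $Q_0(u)/b\Rightarrow\Xi_\beta(T)$.

The second inequality in (8) gives $\liminf P(Q>xb)\ge P(\Xi_\beta(T)>x)$. Letting $T\to\infty$ completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 2

The function $x\mapsto P(\Xi_\infty\le x)$ is log-concave. Indeed, it is the limit of the Gaussian probabilities $P(J_\infty(u_i)\le u_i+x,\ i\le n)$ over a dense sequence $(u_i)$, and these are log-concave by Prékopa's theorem. The function tends to one but never equals one, so it is strictly increasing wherever it is positive. Hence

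$$P(\Xi_\infty>x)>\alpha\ \ (x<q_\infty),\qquad P(\Xi_\infty\ge x)<\alpha\ \ (x>q_\infty).\tag{10}$$

Let $\delta_\lambda=q_\infty G(\tau_\lambda)/d$. Then $\delta_\lambda\to\infty$, $\delta_\lambda^2/\lambda=G(\tau_\lambda)/\tau_\lambda\to0$, and $\delta_\lambda\tau_\lambda=\lambda d/q_\infty$.

Take $N=\lceil\lambda+y\delta_\lambda\rceil$ with $y>0$ fixed. Theorem 1 and regular variation of $\ell$ give

$$W\Rightarrow y^{-(3-\kappa)/(\kappa-1)}\,d\,\Xi_\infty/q_\infty.$$

By (10), the service level is eventually met if $y>1$ and eventually violated if $y<1$. Monotonicity in $N$ yields $N(\lambda)-\lambda\sim\delta_\lambda$.

For one server, take $\mu=\lambda+y(q_0/d)G(\lambda d/q_0)$. Then (2) gives $W^1\Rightarrow y^{-1/(\kappa-1)}d\,\Xi_0/q_0$, and the same argument applies. The explicit formulas follow from $G(t)\sim ct^{2-\kappa}/\omega$. ∎

## Appendix C. Proof of Theorem 3

In each case we construct a random $N$-server state whose wait or queue length has exactly the single-server law. We then show that the dynamics cannot increase the expected future cost of that state.

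### C.1. Supermodularity

The next lemma combines the classical optimality of FCFS (see Daley 1987) with the idea of diminishing returns from servers (Weber 1980). Service times may be zero.

**Lemma 5.** *Fix arrival times $t_1\le\cdots\le t_n$. Let the functions $\varphi_k$ and $\varphi_k-\varphi_{k+1}$ all be nondecreasing and of at most linear growth. Suppose server $i$ first becomes free at time $w_i$, and let $\sigma_k$ be the FCFS start times. Then $\Phi(w)=E\sum_k\varphi_k(\sigma_k)$ is symmetric, nondecreasing, and supermodular.*

*Proof.* Only supermodularity needs proof. Let $\Phi_2$ and $\Phi_3$ be the corresponding functions with the first one and two customers removed. We may replace each $w_i$ by $\max(w_i,t_1)$. With $e_i$ the $i$th unit vector, set

$$f_i(w)=\varphi_1(w_i)+E\Phi_2(w+Se_i).$$

Then $\Phi(w)=f_j(w)$ whenever $w_j$ is minimal. We prove by induction on $n$ that $\Phi=\min_if_i$ and that $\Phi$ is supermodular.

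Let $w_i>w_j=\min w$. If $n=1$ or $w_i\le t_2$, then $f_j\le f_i$ by symmetry and monotonicity. Otherwise, let $w'$ have coordinates $\max(w_k,t_2)$, and put $\phi=E\Phi_3(w'+Se_i+S'e_j)$, where $S'$ is an independent copy of $S$. Monotonicity and the induction hypothesis give

$$f_j(w)\le\varphi_1(w'_j)+\varphi_2(w_i)+\phi\le\varphi_1(w_i)+\varphi_2(w'_j)+\phi=f_i(w).$$

Each $f_i$ is supermodular by induction. Fix all coordinates except the first two. Any rectangle splits into rectangles on which $\Phi$ equals a single $f_i$, and diagonal squares $[x,y]^2$ with $y$ no larger than any fixed coordinate. On such a square,

$$\Phi(x,x)+\Phi(y,y)=f_1(x,x)+f_1(y,y)\ge f_1(x,y)+f_1(y,x)\ge\Phi(x,y)+\Phi(y,x).\qquad∎$$

### C.2. Two Servers

Let $h_n(w)$ be the expected sum of $(\text{wait}-d)^+$ over $n$ customers, given workloads $w$ at the first arrival. Negative workloads are treated as zero. Put

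$$g(w)=\int_0^\infty\lambda e^{-\lambda u}h_{n-1}(w_1-u,w_2-u)\,du.$$

By Lemma 5, $h_n$ and $g$ are symmetric, nondecreasing, and supermodular. They are also Lipschitz. Write $\mathcal Ag(w)=Eg(\min w+S,\max w)$. Then $h_n(w)=(\min w-d)^++\mathcal Ag(w)$ for $w\ge0$.

Define probability measures $m_x$ by

$$m_x(f)=E\int_0^Sf(x/2+t,\ x/2+S-t)\,dt,$$

and let $\psi(x)=m_x(g)$. We need three facts:

$$m_x(h_{n-1})=\psi(x)+\psi'(x)/\rho,\qquad m_x(\mathcal Ag)=E\psi(x+S),\qquad \psi'(0)\ge Eg(S,0)-g(0,0).\tag{11}$$

The first holds because the derivative of $g$ along $(1,1)$ is $\lambda(h_{n-1}-g)$, and $\lambda=2\rho$.

For the second, let $k(u)=g(x/2+u,\ x/2+S+S'-u)$, so that $k(u)=k(S+S'-u)$. Then

$$m_x(\mathcal Ag)=2E\int_{S'}^{S'+S/2}k,\qquad E\psi(x+S)=2E\int_{S'/2}^{(S+S')/2}k.$$

Average each expression with the one obtained by exchanging $S$ and $S'$, and use the symmetry of $k$. Both become $E\int_{S'/2}^{S'+S/2}k$.

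For the third, suppose first that $g$ is smooth. Symmetry and supermodularity give

$$\psi'(0)=E\int_0^S\partial_1g(t,S-t)\,dt\ge E\int_0^S\partial_1g(t,0)\,dt.$$

In general, mollify $h_{n-1}$ with a symmetric kernel. Both $g$ and $\lambda(h_{n-1}-g)$ converge uniformly, so the inequality passes to the limit.

Let $V=2W^1(\lambda,2)$, and let $\nu$ be the mixture that puts weight $1-\rho$ on the empty state and weight $\rho$ on $Em_V$. By the Pollaczek–Khinchine formula, the law of $V$ is the mixture of zero and the independent sum $V+S_e$ with these same weights. Under $m_x$, $2\min w$ has the law of $x+S_e$. Hence $\min w$ has the law of $W^1$ under $\nu$. The same mixture identity gives

$$\rho E[\psi(V+S)-\psi(V)]=\rho E\psi'(V+S_e)=E\psi'(V)-(1-\rho)\psi'(0).$$

Combining this with (11) and $g(0,0)=h_{n-1}(0,0)$, we obtain

$$\nu(\mathcal Ag)-\nu(h_{n-1})=(1-\rho)\big[Eg(S,0)-g(0,0)-\psi'(0)\big]\le0.$$

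All terms are finite because $E(S^2)<\infty$. Thus $h_n(0,0)\le\nu(h_n)\le nE(W^1-d)^+$. From an empty start the waits increase stochastically to $W$. Divide by $n$ and let $n\to\infty$. ∎

### C.3. Decreasing Failure Rate

In this subsection we allow $S$ to have an atom at zero.

*Step 1: The single-server state.* Consider a unit-rate M/G/1 queue with arrival rate $\rho$. Its number waiting, $Q^1$, has the same law as that of the fast server. Let $\pi_n$ be the probability that the server is busy and $n$ customers wait. Let $\chi_n$ be the conditional law of the residual service, which has a density; these laws are studied by Kerner (2008). Set $\pi_{-1}=1-\rho$ and $\chi_{-1}=F$.

Let $E_k$ be an independent sum of $k$ exponential variables of rate $\rho$, and put $a_k=P(S>E_k)$. Let $F_k$ be the law of $S-E_k$ given $S>E_k$. By level crossing, services begin with $j$ customers waiting at rate $\rho v_j$, where $v_0=\pi_{-1}+\pi_0$ and $v_j=\pi_j$ for $j\ge1$. Counting arrivals during the current service gives

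$$\chi_n=\sum_{k=1}^{n+1}c_{n,k}F_k,\qquad c_{n,k}=v_{n+1-k}\,a_k/\pi_n.$$

For Lipschitz $f$, integration by parts gives $E[f'(y-E_1);\,y>E_1]=\rho\,[f(y)-Ef((y-E_1)^+)]$. Summing this identity over the mixture yields, for $n\ge0$,

$$\pi_n\chi_n(f')=\rho\big[\pi_nF(f)+\pi_{n-1}\chi_{n-1}(f)-\pi_n\chi_n(f)-\pi_{n-1}f(0)\big].\tag{12}$$

*Step 2: $\chi_n\le_{st}\chi_{n+1}$ for $n\ge0$.* The conditional law of $E_k$ given $S>E_k$ increases with $k$ in likelihood ratio. Log-convexity of $\bar F$ makes the residual life increase stochastically with age. Hence $F_k$ is stochastically nondecreasing in $k$, and so $s_k=a_{k+1}/a_k$ is nondecreasing.

From the formula for $c_{n,k}$ and normalization,

$$c_{n+1,1}=a_1,\qquad c_{n+1,k+1}=(1-a_1)\,c_{n,k}s_k/\bar s_n,\qquad\text{where }\bar s_n=\sum_kc_{n,k}s_k.$$

We claim that $c_{n+1,k}\le c_{n,k}$ for $k\le n+1$. This is clear for $n=0$. If it holds for $n-1$, then $c_n\ge_{st}c_{n-1}$, so $\bar s_n\ge\bar s_{n-1}$, and the recursion gives the claim for $n$. Thus $c_n$, and hence $\chi_n$, is stochastically nondecreasing.

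*Step 3: Comparison of queue lengths.* Fix an integer $j\ge0$ and $\gamma>0$. Start the $N$-server queue with $n$ customers waiting and residual vector $r$, and define

$$h(n;r)=E\int_0^\infty e^{-\gamma t}(Q(t)-j)^+dt.$$

The quantity $(Q(t)-j)^+$ counts those of the first $n+A(t)-j$ customers who start after time $t$. So Lemma 5 shows that $h$ is symmetric, nondecreasing, and supermodular in $r$. It is also nondecreasing in $n$, at most $n/\gamma+\lambda/\gamma^2$, and Lipschitz in $r$ with constant $n+\lambda/\gamma$.

For almost every $r>0$, conditioning on a short initial interval gives

$$\gamma h=(n-j)^++\mathcal Lh,\qquad \mathcal Lh=\lambda[h(n+1;r)-h(n;r)]-\sum_i\partial_ih(n;r).$$

At the empty state the same equation holds with $\mathcal Lh=\lambda[Eh(0;Se_1)-h(0;0)]$.

Let $\nu$ give mass $\pi_{-1}$ to the empty state, and mass $\pi_n$ to having $n$ waiting with i.i.d. residuals of law $\chi_n$. Write $h_n(\chi,\zeta)$ for the mean of $h(n;r)$ when the coordinates are independent, $r_1$ has law $\chi$, and the others have law $\zeta$. The symbol 0 denotes a point mass at zero.

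A free server takes a waiting customer, so $h_n(F,\zeta)=h_{n+1}(0,\zeta)$. For $n\ge-1$, put

$$\Delta_n(\zeta)=h_{n+1}(\chi_n,\zeta)-h_{n+1}(0,\zeta).$$

By supermodularity, $\Delta_n(\zeta)$ is nondecreasing in $\zeta$ for the stochastic order. Apply (12) in each of the $N$ coordinates, and use $N\rho=\lambda$:

$$\frac{\nu(\mathcal Lh)}\lambda=\pi_{-1}\big[\Delta_{-1}(0)-\Delta_{-1}(\chi_0)\big]+\sum_{n\ge0}\pi_n\big[\Delta_n(\chi_n)-\Delta_n(\chi_{n+1})\big].$$

The sums converge absolutely because $EQ^1<\infty$. By Step 2, every bracket is nonpositive. Hence $\gamma h(0;0)\le\gamma\nu(h)\le E(Q^1-j)^+$. Letting $\gamma\downarrow0$ and using Fatou's lemma gives

$$E(Q-j)^+\le E(Q^1-j)^+.\tag{13}$$

*Step 4: Waiting times.* Add Poisson customers with zero service until the total arrival rate is $\lambda'$. This leaves the laws of $W$ and $W^1$ unchanged and preserves log-convexity on $(0,\infty)$. After a change of time unit, (13) therefore applies to the enlarged systems.

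Their queue lengths are mixed Poisson with random means $\lambda'W$ and $\lambda'W^1$. Apply Jensen's inequality on the left of (13) and the Cauchy–Schwarz inequality on the right:

$$E(\lambda'W-j)^+\le E(\lambda'W^1-j)^++\sqrt{\lambda'EW^1}.$$

Take $j=\lfloor\lambda'd\rfloor$, divide by $\lambda'$, and let $\lambda'\to\infty$. This proves the comparison.

In both cases, the bounds on the means follow from $d=0$, the Pollaczek–Khinchine formula, and Little's law. ∎
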